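# A One-Recursion Proof of the Asymptotic Normality of Conditioned Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the central limit theorem of Leluc and Portier for *conditioned* stochastic gradient descent, under their original assumptions. The rescaled iterate is compared directly with its Gaussian limit, through a one-sided discrepancy over nonnegative smooth test functions. This discrepancy controls the second moment and can only decrease when trajectories are discarded. As a result, it satisfies a closed scalar recursion, from which the theorem follows. The proof needs no auxiliary linear algorithm, no preliminary moment bound, no characteristic functions and no martingale limit theorem.

## 1 Introduction

Suppose we wish to solve

$$\min_{\theta\in\mathbb R^d}\ \{F(\theta)=\mathbb E_\xi[\ell(\theta,\xi)]\}$$

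when only unbiased estimates $g(\theta,\xi)$ of $\nabla F(\theta)$ are available. *Conditioned* stochastic gradient descent (SGD) multiplies each estimate by a matrix $C_k$ built from the past:

$$\theta_{k+1}=\theta_k-\gamma_{k+1}C_k\,g(\theta_k,\xi_{k+1}),\qquad k\ge0. \tag{1}$$

Leluc and Portier (2023, Theorem 2) showed that if $\theta_k\to\theta^\star$ and $C_k\to C$ almost surely, however slowly, then $(\theta_k-\theta^\star)/\sqrt{\gamma_k}$ has the Gaussian limit it would have with $C$ in place of $C_k$. The question addressed here is how little is needed to prove this.

**Related work.** Asymptotic normality in stochastic approximation goes back to Chung (1954) and Sacks (1958). The usual strategy is to prove a central limit theorem for a linearized algorithm, and then to show that the linearization error is negligible. Zhang (2016) and Leluc and Portier (2023) proceed in this way, using the central limit theorem for martingale arrays. The finite-time bounds of Haque et al. (2026) and Kong and Srikant (2026) use the same decomposition, under stronger assumptions.

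The most elementary earlier route we know is that of Fabian (1968, Theorem 2.2), written out in dimension one by Renlund (2011). It already allows random coefficients that converge without a rate. It also passes through a linearized algorithm, which it treats by a contraction estimate on characteristic functions.

The closest work in method is that of Benaïm, Bouguet and Cloez (2017). They compare an inhomogeneous Markov chain with a limiting semigroup, such as the Ornstein–Uhlenbeck one, on smooth test functions. They require deterministic bounds on the one-step error and a separately verified moment bound. Neither is given in the present setting.

**Contributions.** We prove the full theorem from one inequality,

$$D_{k+1}\le(1-a\gamma_{k+1}/2)\,D_k+b\,\eta\,\gamma_{k+1},$$

where $D_k$ measures the discrepancy between the rescaled iterate and its limit, $a,b>0$ are constants, and $\eta$ is arbitrarily small.

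Several ingredients are borrowed. Exchanging a noise increment for a Gaussian one by Taylor's formula is the method of Lindeberg (1922) and Trotter (1959). Contraction in a distance defined by smooth functions underlies the metrics of Zolotarev (1976) and the contraction method (Neininger and Rüschendorf, 2004). The symmetrizing change of coordinates is the one used by Leluc and Portier. What is new, to our knowledge, is the choice of $D_k$, which lets a single recursion handle the moment bound, the localization and the Gaussian approximation together.

**Outline.** Section 2 lists the assumptions. Section 3 states the theorem, explains the argument and compares it with earlier proofs. Section 4 concludes. The complete proof is in Appendix A.

## 2 Mathematical background

### 2.1 Problem setup

Let $\theta^\star$ be a stationary point of $F$. Let $(\mathcal F_k)_{k\ge0}$ be a filtration to which $(\theta_k)$ and $(C_k)$ are adapted, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The noise and its conditional covariance are

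$$w_{k+1}=\nabla F(\theta_k)-g(\theta_k,\xi_{k+1}),\qquad \Gamma_k=\mathbb E_k[w_{k+1}w_{k+1}^\top].$$

Conditional moments are integrals against the conditional law of $w_{k+1}$, so no unconditional integrability is assumed. We write $\mathcal S_d^{++}$ for the symmetric positive definite matrices and $\leadsto$ for convergence in distribution.

### 2.2 Assumptions for weak convergence

The assumptions and their numbering are those of Leluc and Portier. The first three concern the mean dynamics.

**Assumption 1 (Unbiased gradient).** $\mathbb E_k[w_{k+1}]=0$ for every $k\ge0$.

**Assumption 2 (Learning rates).** $\gamma_k=\alpha k^{-\beta}$, where $\alpha>0$ and $\beta\in(1/2,1]$.

**Assumption 3 (Hessian).** $H=\nabla^2F(\theta^\star)$ belongs to $\mathcal S_d^{++}$, and $\nabla^2F$ is continuous at $\theta^\star$.

The last two concern the noise. They hold trajectory by trajectory, with no uniformity, which is why the proof needs a localization.

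**Assumption 4 (Covariance matrix).** $\Gamma_k\to\Gamma$ almost surely, for some $\Gamma\in\mathcal S_d^{++}$.

**Assumption 5 (Lyapunov bound).** For some $\delta,\varepsilon>0$, almost surely,

$$\sup_{k\ge0}\ \mathbb E_k\big[|w_{k+1}|^{2+\delta}\big]\,\mathbf 1_{\{|\theta_k-\theta^\star|\le\varepsilon\}}<\infty .$$

By Jensen's inequality, we may take $\delta\le1$.

## 3 The weak convergence of conditioned stochastic gradient descent

**Theorem 1 (Leluc and Portier, 2023, Theorem 2).** *Let $(\theta_k)$ follow (1) under Assumptions 1–5, and set $\zeta=\mathbf 1_{\{\beta=1\}}/(2\alpha)$. Assume that $\theta_k\to\theta^\star$ and $C_k\to C\in\mathcal S_d^{++}$ almost surely, and that $CH-\zeta I$ has only positive eigenvalues. Then*

$$\frac{\theta_k-\theta^\star}{\sqrt{\gamma_k}}\leadsto\mathcal N(0,\Sigma_C),$$

*where $\Sigma_C$ is the covariance matrix that solves the Lyapunov equation*

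$$(CH-\zeta I)\Sigma_C+\Sigma_C(CH-\zeta I)^\top=C\Gamma C^\top. \tag{2}$$

**Sketch of the proof.** Let $X_k$ be the rescaled iterate, in suitable coordinates, and let $Z$ have the claimed limit law. By (2), one step of the algorithm is close to a Gaussian step that leaves the law of $Z$ exactly invariant. This Gaussian step shrinks a class $\mathcal T$ of smooth functions by a factor $1-a\gamma_{k+1}$. On an event $\Omega_k$ of high probability, the two steps differ on $\mathcal T$ by at most $\eta\gamma_{k+1}(1+|X_k|^2)$. We follow the quantity

$$D_k=\sup_{f\in\mathcal T}\big\{\mathbb E[f(X_k)\mathbf 1_{\Omega_k}]-\mathbb Ef(Z)\big\}.$$

Two features of $\mathcal T$ close the recursion. It contains $|x|^2/2$, so the one-step error is bounded in terms of $D_k$ itself and is absorbed by the contraction. Its elements are nonnegative, so passing from $\Omega_k$ to the smaller event $\Omega_{k+1}$ costs nothing.

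**Comparison with previous works.** The table lists what each proof uses. The middle column refers to Fabian's argument as presented by Renlund (2011, Theorem 1).

| | Leluc and Portier | Fabian, Renlund | Appendix A |
|---|---|---|---|
| Linearized algorithm and remainder | yes | yes | no |
| Separate second-moment bound | yes | yes | no |
| Source of normality | martingale central limit theorem | Taylor's formula and Lévy's continuity theorem | Taylor's formula |
| Limit covariance | limit of a matrix recursion | limit of a Gaussian recursion | identity (3) |
| Localization | truncated noise, two families of events | Egorov's theorem, modified process | one indicator |
| Sequences to estimate | six | four | one |

The six sequences of Leluc and Portier are the initial error, the norm of the quadratic variation, its distance to the limit, the Lindeberg sum, the linearized iterate and the remainder. The four in Fabian's argument are the Gaussian variance, the error in characteristic functions, the second moment and the remainder. That argument also assumes a deterministic bound on the conditional covariances, so it needs a further truncation to reach Theorem 1.

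## 4 Conclusion and Discussion

The asymptotic normality of conditioned SGD follows from Taylor's formula and one scalar recursion. The proof also shows that some hypotheses can be relaxed. It applies unchanged to every $\beta\in(0,1]$, since $\sum_k\gamma_k^2<\infty$ is never used. It needs $\nabla F$ to be differentiable only at $\theta^\star$, and only the limit $C$ has to be symmetric positive definite. No rate is obtained, because the assumptions give none for $C_k$ or $\Gamma_k$.

## References

- M. Benaïm, F. Bouguet and B. Cloez. Ergodicity of inhomogeneous Markov chains through asymptotic pseudotrajectories. *Ann. Appl. Probab.* 27, 2017. arXiv:1601.06266.
- K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25:463–483, 1954.
- V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39:1327–1332, 1968.
- S. U. Haque, Z. Wang, Z. Zhang and S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906, 2026.
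- S. T. Kong and R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445, 2026.
- R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. *Trans. Mach. Learn. Res.*, 2023. arXiv:2006.02745.
- J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15:211–225, 1922.
- R. Neininger and L. Rüschendorf. A general limit theorem for recursive algorithms and combinatorial structures. *Ann. Appl. Probab.* 14:378–418, 2004.
- H. Renlund. Limit theorems for stochastic approximation algorithms. arXiv:1102.4741, 2011.
- J. Sacks. Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.* 29:373–405, 1958.
- H. F. Trotter. An elementary proof of the central limit theorem. *Arch. Math.* 10:226–234, 1959.
- L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* 26, 2016. arXiv:1602.05708.
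- V. M. Zolotarev. Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.* 21, 1976.

## Appendix A. Proof of the weak convergence (Theorem 1)

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. For random quantities, $o(\cdot)$ is meant almost surely as $k\to\infty$, with no uniformity over trajectories.

**Structure of the proof.** Set $h_k=\gamma_{k+1}$ and

$$X_k=\frac{H^{1/2}(\theta_k-\theta^\star)}{\sqrt{\gamma_k}},\qquad A=H^{1/2}CH^{1/2}-\zeta I,$$

$$S=H^{1/2}C\Gamma CH^{1/2},\qquad \Sigma=H^{1/2}\Sigma_CH^{1/2}.$$

The matrix $A$ is symmetric and similar to $CH-\zeta I$, so its smallest eigenvalue $a$ is positive. The matrix $S$ is positive definite, and (2) becomes $A\Sigma+\Sigma A=S$. We must show that $X_k\leadsto Z$, where $Z\sim\mathcal N(0,\Sigma)$.

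Let $B_k=I-h_kA$ and

$$Q_k=\Sigma-B_k\Sigma B_k=h_kS-h_k^2A\Sigma A. \tag{3}$$

From now on, $k$ is large enough that $Q_k\succeq0$ and $h_k\|A\|<1$. In particular, $\rho_k:=\|B_k\|=1-ah_k\in(0,1)$. Take $G_k\sim\mathcal N(0,Q_k)$ independent of $Z$. By (3), $B_kZ+G_k$ has the same law as $Z$. Define

$$P_kf(x)=\mathbb Ef(B_kx+G_k).$$

Let $\mathcal T$ be the set of $C^3$ functions $f:\mathbb R^d\to[0,\infty)$ such that

$$|\mathbb E\nabla f(Z)|\le1,\qquad \sup_x\|\nabla^2f(x)\|\le1,\qquad \sup_x\|\nabla^3f(x)\|\le1 .$$

With $c=1+\mathbb E|Z|$, every $f\in\mathcal T$ satisfies

$$|\nabla f(x)|\le1+\mathbb E|\nabla f(x)-\nabla f(Z)|\le c+|x|. \tag{4}$$

Steps 1 and 2 show that, for every $f\in\mathcal T$,

$$\mathbb EP_kf(Z)=\mathbb Ef(Z)\quad\text{and}\quad\rho_k^{-1}P_kf\in\mathcal T, \tag{5}$$

$$\mathbb E_kf(X_{k+1})\le P_kf(X_k)+h_ke_k\,(1+|X_k|^2), \tag{6}$$

where $e_k\in[0,\infty]$ is $\mathcal F_k$-measurable, does not depend on $f$, and tends to $0$ almost surely. Step 3 deduces the theorem.

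**Step 1. Proof of (5).** The equality holds because $B_kZ+G_k$ has the law of $Z$. The function $P_kf$ is nonnegative. By (4) and the bounds defining $\mathcal T$, it is $C^3$ and can be differentiated under the expectation. Each derivative produces a factor $B_k$. Hence $\|\nabla^jP_kf(x)\|\le\rho_k^j\le\rho_k$ for $j=2,3$, and

$$|\mathbb E\nabla P_kf(Z)|=|B_k\,\mathbb E\nabla f(B_kZ+G_k)|=|B_k\,\mathbb E\nabla f(Z)|\le\rho_k .$$

**Step 2. Proof of (6).** With $V_{k+1}=\sqrt{h_k}\,H^{1/2}C_kw_{k+1}$, the update (1) reads

$$X_{k+1}=\sqrt{\gamma_k/\gamma_{k+1}}\,\Big(X_k-h_k\gamma_k^{-1/2}H^{1/2}C_k\nabla F(\theta_k)\Big)+V_{k+1}.$$

Assumption 2 gives $\sqrt{\gamma_k/\gamma_{k+1}}=(1+1/k)^{\beta/2}=1+\zeta h_k+o(h_k)$. Since $C_k\to C$ and $\nabla F(\theta_k)=H(\theta_k-\theta^\star)+o(|\theta_k-\theta^\star|)$, we also have

$$\gamma_k^{-1/2}H^{1/2}C_k\nabla F(\theta_k)=(A+\zeta I)X_k+o(1)|X_k| .$$

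Therefore

$$X_{k+1}=B_kX_k+r_k+V_{k+1},\qquad |r_k|=o(h_k)\,|X_k|, \tag{7}$$

where $r_k$ is $\mathcal F_k$-measurable.

We first replace $V_{k+1}$ by $G_k$. For $f\in\mathcal T$, Taylor's formula gives

$$\Big|f(y+v)-f(y)-\nabla f(y)^\top v-\tfrac12v^\top\nabla^2f(y)v\Big|\le\min(|v|^2,|v|^3)\le|v|^{2+\delta}.$$

Fix $y=B_kX_k+r_k$, which is $\mathcal F_k$-measurable. Integrate in $v$ against the conditional law of $V_{k+1}$, then against the law of $G_k$, and subtract. Both laws are centered, so with $\bar f(x)=\mathbb Ef(x+G_k)$ we obtain

$$\big|\mathbb E_kf(X_{k+1})-\bar f(B_kX_k+r_k)\big|\le\tfrac d2\big\|\mathbb E_k[V_{k+1}V_{k+1}^\top]-Q_k\big\|+\mathbb E_k|V_{k+1}|^{2+\delta}+\mathbb E|G_k|^{2+\delta}. \tag{8}$$

The right-hand side is $o(h_k)$. Indeed, both covariances equal $h_kS+o(h_k)$, by Assumption 4 and (3). Both moments are $O(h_k^{1+\delta/2})$, by (3) and by Assumption 5, whose indicator eventually equals $1$.

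We next remove $r_k$. Since $\bar f(B_kX_k)=P_kf(X_k)$, the mean value inequality and (4) give

$$\big|\bar f(B_kX_k+r_k)-P_kf(X_k)\big|\le|r_k|\,\big(c+\mathbb E|G_k|+|X_k|+|r_k|\big). \tag{9}$$

By (7), the right-hand side is $o(h_k)(1+|X_k|^2)$. Thus (6) holds with $e_k$ equal to the sum of the right-hand sides of (8) and (9), divided by $h_k(1+|X_k|^2)$.

**Step 3. The recursion.** Fix $\eta\in(0,a/4]$. Since $e_k\to0$ almost surely, we can choose first $N$ and then $R$ so that the decreasing events

$$\Omega_k=\{|X_N|\le R\}\cap\{e_j\le\eta\ \text{ for }N\le j\le k\}\in\mathcal F_k,\qquad k\ge N,$$

all have probability at least $1-\eta$. Define

$$D_k=\sup_{f\in\mathcal T}\big\{\mathbb E[f(X_k)\mathbf 1_{\Omega_k}]-\mathbb Ef(Z)\big\}.$$

Taking $f=0$ shows that $D_k\ge0$. Taking $f(x)=|x|^2/2$ shows that

$$\mathbb E\big[(1+|X_k|^2)\mathbf 1_{\Omega_k}\big]\le b+2D_k,\qquad b=1+\mathbb E|Z|^2. \tag{10}$$

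Moreover, $D_N$ is finite. Indeed, since $\mathbb Ef(Z)\ge0$, the expression in braces at $k=N$ is at most $\mathbb E[(f(X_N)-\mathbb Ef(Z))\mathbf 1_{\Omega_N}]$. This is bounded uniformly in $f$, because $|X_N|\le R$ on $\Omega_N$ and (4) gives $|f(x)-f(0)|\le c|x|+|x|^2/2$.

Now let $f\in\mathcal T$ and $k\ge N$. Then

$$\begin{aligned}
\mathbb E[f(X_{k+1})\mathbf 1_{\Omega_{k+1}}]
&\le\mathbb E\big[\mathbf 1_{\Omega_k}\,\mathbb E_kf(X_{k+1})\big] &&\text{since } f\ge0,\\
&\le\mathbb E[P_kf(X_k)\mathbf 1_{\Omega_k}]+\eta h_k(b+2D_k) &&\text{by (6) and (10),}\\
&\le\mathbb Ef(Z)+\rho_kD_k+\eta h_k(b+2D_k) &&\text{by (5).}
\end{aligned}$$

Taking the supremum over $f$ and using $2\eta\le a/2$, we obtain

$$D_{k+1}\le(1-ah_k/2)\,D_k+b\eta h_k .$$

Equivalently, $D_{k+1}-2b\eta/a\le(1-ah_k/2)(D_k-2b\eta/a)$. Since $\sum_kh_k=\infty$, it follows that $\limsup_kD_k\le2b\eta/a$.

For every bounded $f\in\mathcal T$, we therefore have

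$$\limsup_k\mathbb Ef(X_k)\le\mathbb Ef(Z)+2b\eta/a+\eta\sup f .$$

Letting $\eta\to0$ gives $\limsup_k\mathbb Ef(X_k)\le\mathbb Ef(Z)$.

Finally, let $\varphi$ be smooth with compact support. For small $t>0$, both functions $t(\sup|\varphi|\pm\varphi)$ are bounded elements of $\mathcal T$. Applying the last inequality to each gives $\mathbb E\varphi(X_k)\to\mathbb E\varphi(Z)$. Hence $X_k\leadsto Z$, and

$$\frac{\theta_k-\theta^\star}{\sqrt{\gamma_k}}=H^{-1/2}X_k\leadsto\mathcal N(0,\Sigma_C).\qquad\blacksquare$$
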